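# The Simplest Maximal Convex Sets that Bound the Smallest Singular Value

Claude

*Autonomous unpublished manuscript*

## Abstract

Kovalsky, Aigerman, Basri and Lipman cover the orientation preserving $n\times n$ matrices with $\sigma_{\min}\ge\gamma$ by maximal convex subsets, each given by an $n\times n$ linear matrix inequality (LMI). We determine how far these constraints can be simplified without giving up maximality, for $n\ge2$ and $\gamma>0$.

Suppose that exactly $k$ singular values of a feasible matrix equal $\gamma$. Among all maximal convex subsets containing it, the least possible LMI size is exactly $\min(k+1,n)$. Here any finite number of LMIs and auxiliary variables is allowed. In particular, polyhedral maximal subsets exist, and they cover precisely the strictly feasible matrices.

We also find how many facets such a polyhedron needs in order to contain a given matrix, up to factors depending on $n$ and on an upper bound for $\sigma_{\max}/\gamma$. Finally, we construct a maximal subset with only $n^2$ facets. This is optimal for $n=2,3$, and within a factor of two of optimal in every dimension.

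**Keywords:** singular values, maximal convex sets, semidefinite programming, linear programming, lower bounds

## 1 Introduction

A lower bound on the smallest singular value keeps a linear map from collapsing. Together with preservation of orientation, it defines the non-convex set

$$\mathcal I_\gamma=\{X\in\mathbb R^{n\times n}:\ \sigma_{\min}(X)\ge\gamma,\ \det X\ge0\}.$$

Throughout, $n\ge2$ and $\gamma>0$. Kovalsky et al. [2014] optimize over $\mathcal I_\gamma$ by moving between rotated copies of

$$\mathcal C_\gamma=\{X:\ (X+X^T)/2\succeq\gamma I\}.$$

They prove that these copies cover $\mathcal I_\gamma$ and that each is a maximal convex subset of it. They name the cost of semidefinite programming as the main limitation of their method.

Maximality says that $\mathcal C_\gamma$ cannot be enlarged. It leaves open whether a different maximal subset is cheaper to describe. Such subsets do exist. For example, writing $r_j$ for the sum of the $j$th row of a $3\times3$ matrix $X$, the nine linear inequalities

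$$r_j\ge\sqrt3\,\gamma,\qquad r_j-3X_{ji}\ge\sqrt6\,\gamma\quad(i\ne j)$$

define a maximal convex subset of $\mathcal I_\gamma$. No eight linear inequalities do.

An iterative algorithm needs a subset that contains its current iterate $A$. Our main result, Theorem 4, gives the least LMI size of a maximal subset through $A$. It is $\min(k+1,n)$, where $k$ counts the singular values of $A$ that equal $\gamma$. Thus the size used by Kovalsky et al. is necessary when at least $n-1$ singular values are at the bound, and can be reduced at every other matrix.

When $k=0$, linear inequalities suffice. Write $\sigma_i(A)=\gamma(1+\varepsilon_i)$, with $L\ge\varepsilon_1\ge\dots\ge\varepsilon_n>0$. Theorem 5 shows that the least number of facets is

$$\frac{1+\log(\varepsilon_{n-1}/\varepsilon_n)}{\sqrt{\varepsilon_1\cdots\varepsilon_{n-1}}},$$

up to factors depending only on $n$ and $L$. So one singular value can approach the bound at only logarithmic cost.

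## 2 Previous work

Lipman [2012] introduced maximal convex spaces of planar maps with bounded distortion, using second-order cones. Kovalsky et al. [2014] treated singular value bounds in every dimension. Maximal convex cones of nonsingular matrices also arise from the Lyapunov equation [Cohen and Lewkowicz 1997]. One of our constructions uses the accretive matrices of a norm, which go back to [Lumer and Phillips 1961]. For the maximum norm these are the diagonally dominant matrices, whose singular values were bounded by Varah [1975].

Fawzi [2019] proved that the $3\times3$ positive semidefinite cone has no second-order cone representation. Averkov [2019] showed that the $n\times n$ cone needs LMIs of size $n$; see also [Saunderson 2020]. These results rule out rewriting $\mathcal C_\gamma$ itself with smaller LMIs. Our lower bound has to apply to every maximal subset through $A$. We borrow their idea of combining a factorization with a Ramsey-type selection. Applied to the zeros available in our setting, it gives size $k$. The sharp bound $k+1$ needs an additional limiting argument.

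Linear and second-order inner approximations of the semidefinite cone are developed in [Ahmadi and Majumdar 2019]. Limits on approximating that cone are proved in [Fawzi 2021; Song and Parrilo 2021]. A proper inner approximation of $\mathcal C_\gamma$ loses maximality, whereas our sets keep it. Our upper bound on the number of facets adapts the net constructions of [Dudley 1974; Bronshteyn and Ivanov 1975] to a variable mesh size.

## 3 Preliminaries and problem statement

**Definitions and notations.** We write $|x|$ for the Euclidean norm, $\|X\|=\sigma_{\max}(X)$, and $\operatorname{sym}X=(X+X^T)/2$. A *maximal subset* is a convex subset of $\mathcal I_\gamma$ that lies in no larger convex subset of $\mathcal I_\gamma$.

A set $\mathcal M$ has a *representation of size $s$* if

$$\mathcal M=\{X:\ \exists\,\xi\in\mathbb R^d\text{ such that }F_i(X,\xi)\succeq0,\ i=1,\dots,m\},$$

where each $F_i$ is an affine map into the symmetric matrices of order at most $s$. The integers $d$ and $m$ are unrestricted. Size one gives the polyhedra. Size two gives the sets representable by second-order cones [Ben-Tal and Nemirovski 2001].

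A *nonsingular cone* is a nonempty open convex set of matrices with positive determinant that is closed under positive scaling. It is *maximal* if it lies in no larger nonsingular cone. By Zorn's lemma, every nonsingular cone lies in a maximal one.

**Goal and approach.** Given $A\in\mathcal I_\gamma$, we seek the simplest maximal subset containing $A$. We first show that every maximal subset is defined by inequalities $u^TXv\ge\gamma$, with at least one inequality for each unit vector $v$. The lower bounds on subsets through $A$ come from this description. The matching constructions come from norms on $\mathbb R^n$.

## 4 Maximal convex subsets

### 4.1 Reduction to cones

For a nonsingular cone $K$, define

$$K_\gamma=\{X:\ X+Y\in K\text{ whenever }\|Y\|<\gamma\},$$

$$Z(K)=\{(u,v):\ |u|=|v|=1,\ u^TXv\ge0\text{ for all }X\in K\}.$$

The set $Z(K)$ is compact. Moreover, *every unit vector $v$ occurs in a pair $(u,v)\in Z(K)$*, because the convex set $Kv$ misses the origin.

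**Theorem 1.** *The maximal subsets of $\mathcal I_\gamma$ are exactly the sets $K_\gamma$ with $K$ a maximal nonsingular cone. For such a cone,*

$$K_\gamma=\{X:\ u^TXv\ge\gamma\text{ for all }(u,v)\in Z(K)\},\tag{1}$$

*and the recession cone of $K_\gamma$ is $\overline K$.*

*Proof.* The distance from $X$ to the singular matrices is $\sigma_{\min}(X)$. Hence $X\in\mathcal I_\gamma$ if and only if $\det(X+Y)>0$ for all $\|Y\|<\gamma$. In particular, $K_\gamma$ is a nonempty convex subset of $\mathcal I_\gamma$.

Let $\widehat K=\{X:u^TXv\ge0\text{ on }Z(K)\}$. Its interior points satisfy all these inequalities strictly, so they are nonsingular. Its interior is connected and contains $K$, and is therefore a nonsingular cone. If $K$ is maximal, it follows that $K=\operatorname{int}\widehat K$ and $\overline K=\widehat K$. Taking the infimum of $u^TYv$ over $\|Y\|<\gamma$ gives (1). The recession cone of (1) is $\widehat K$.

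Now let $\mathcal M\subseteq\mathcal I_\gamma$ be nonempty and convex. The positive multiples of $\mathcal M+\{Y:\|Y\|<\gamma\}$ form a nonsingular cone. Extending it to a maximal cone $K'$ gives $\mathcal M\subseteq K'_\gamma$. Thus every maximal subset has the stated form.

Conversely, suppose that $K$ is maximal and $K_\gamma\subseteq\mathcal M\subseteq K'_\gamma$. Comparing recession cones gives $\overline K\subseteq\overline{K'}$. Hence $K=K'$ and $\mathcal M=K_\gamma$. □

### 4.2 A maximal subset for every norm

Let $\nu$ be a norm on $\mathbb R^n$, with dual norm $\nu^*$. Nonzero vectors $u,v$ form a *norming pair* if $u\cdot v=\nu^*(u)\nu(v)$.

**Theorem 2.** *For every norm $\nu$, the following is a maximal subset of $\mathcal I_\gamma$:*

$$\mathcal M_\nu=\{X:\ u^TXv\ge\gamma|u||v|\text{ for all norming pairs }(u,v)\}.\tag{2}$$

*Proof.* Let $K$ be the interior of the cone defined by $u^TXv\ge0$ for all norming pairs. It contains $I$, and every $v\ne0$ occurs in a norming pair. So $K$ is a nonsingular cone.

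If $\nu(p)=\nu^*(q)=1$, then $I-pq^T\in\overline K$. Each $(u,v)\in Z(K)$ therefore satisfies $u\cdot v\ge(u\cdot p)(q\cdot v)$. Maximizing over $p$ and $q$ shows that $Z(K)$ is exactly the set of norming pairs of unit vectors.

Let $K'\supseteq K$ be a nonsingular cone, so that $Z(K')\subseteq Z(K)$. If $\nu$ is differentiable at a unit vector $v$, then $Z(K)$ has just one pair $(u,v)$, and this pair must belong to $Z(K')$. Consequently $\nabla\nu(v)^TXv\ge0$ for all $X\in K'$ and all points of differentiability $v$.

The subdifferential of a finite convex function at a point is the closed convex hull of the limits of nearby gradients [Rockafellar 1970, Theorem 25.6]. The inequality thus extends to all norming pairs, and $K'\subseteq\overline K$. Since $K'$ is open, $K'=K$. Theorem 1 finishes the proof. □

The Euclidean norm gives $\mathcal C_\gamma$. If the unit ball of $\nu$ is a polytope, then $\mathcal M_\nu$ is a polyhedron: *it suffices to impose (2) when $v$ is a vertex and $u$ is the outer normal of a facet containing $v$.*

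To see this, normalize a norming pair so that $\nu^*(u)=\nu(v)=1$. Write $u$ and $v$ as convex combinations, with positive weights, of vertices $u_a$ of the dual ball and $v_b$ of the unit ball. Then $u_a\cdot v_b=1$ for all $a,b$. The inequalities for these pairs imply the one for $(u,v)$, by bilinearity and the triangle inequality.

For example, the maximum norm gives the maximal subset

$$X_{ii}-\sum_{j\ne i}|X_{ij}|\ge\gamma\sqrt n,\qquad i=1,\dots,n.$$

### 4.3 A maximal subset with $n^2$ facets

**Theorem 3.** *Let $r_j$ denote the sum of the $j$th row of $X$. The $n^2$ inequalities*

$$r_j\ge\gamma\sqrt n,\qquad r_j-nX_{ji}\ge\gamma\sqrt{n(n-1)}\quad(i\ne j)\tag{3}$$

*define a maximal subset of $\mathcal I_\gamma$. Every polyhedral maximal subset has at least $n(n+1)/2$ facets, and at least $n^2$ facets if $n\le3$.*

The lower bounds are proved in the Appendix.

*Proof of maximality.* The vectors $a_i=\mathbf 1-ne_i$ sum to zero and span $\mathbf 1^\perp$. The simplicial cones

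$$T_j=\operatorname{cone}\big(\{\mathbf 1\}\cup\{a_i:i\ne j\}\big)$$

therefore tile the half-space $\mathbf 1\cdot x\ge0$. Let $K$ consist of the matrices whose $j$th row is positive on the generators of $T_j$, for every $j$. Then $I\in K$, and $K_\gamma$ is given by (3). Every $x\ne0$ lies in some $\pm T_j$, and then $(Xx)_j\ne0$ for all $X\in K$. So $K$ is a nonsingular cone.

Fix $x\in\operatorname{int}T_j$. For $l\ne j$, neither $x$ nor $-x$ lies in $T_l$. The product of an admissible $l$th row with $x$ can thus be any real number. The rows are chosen independently, so $Kx=\{y:y_j>0\}$.

If $K'\supseteq K$ is a nonsingular cone, then $K'x$ is open and convex, misses the origin, and contains this half-space. It must equal the half-space. As this holds for all $j$ and all $x\in\operatorname{int}T_j$, we obtain $K'\subseteq\overline K$, and hence $K'=K$. □

## 5 The simplest maximal subset through a given matrix

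Fix $A\in\mathcal I_\gamma$. By scaling, and by multiplying on both sides by rotations, we may assume in the proofs that

$$\gamma=1,\qquad A=I+E,\qquad E=\operatorname{diag}(\varepsilon_1,\dots,\varepsilon_n),\quad\varepsilon_1\ge\dots\ge\varepsilon_n\ge0.$$

For unit vectors $u,v$ we have $u^TAv-1=u^TEv-\frac12|u-v|^2$. A maximal subset $K_1$ therefore contains $A$ if and only if

$$|u-v|^2\le2u^TEv\qquad\text{for all }(u,v)\in Z(K).\tag{4}$$

### 5.1 The size of the LMIs

**Theorem 4.** *Let $n\ge2$ and $\gamma>0$, and let $A\in\mathcal I_\gamma$ have exactly $k$ singular values equal to $\gamma$. Some maximal subset containing $A$ has a representation of size $\min(k+1,n)$. No maximal subset containing $A$ has a representation of smaller size.*

We use two lemmas, both proved in the Appendix. The first is a variant of the S-lemma. The second is a form of the factorization theorem of Gouveia et al. [2013].

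**Lemma 1.** *Let $S$ be symmetric and let $P,Q$ be injective linear maps. Then $x^TSx\ge|Px||Qx|$ for all $x$ if and only if there are $\alpha,\beta$ with*

$$2S\succeq\alpha P^TP+\beta Q^TQ,\qquad\begin{pmatrix}\alpha&1\\1&\beta\end{pmatrix}\succeq0.$$

**Lemma 2.** *Suppose that a nonempty set $\mathcal M$ has a representation of size $s$. Then there are finitely many maps $f^\alpha,g^\alpha$, with values in $\mathbb R^s$, such that*

$$\ell(X)=\sum_\alpha\big(f^\alpha(\ell)\cdot g^\alpha(X)\big)^2$$

*for every $X\in\mathcal M$ and every affine function $\ell$ that is nonnegative on $\mathcal M$.*

*Proof of the upper bound.* If $k\ge n-1$, take $\mathcal C_1$. Otherwise let $V=\ker E$, which has dimension $k$. Choose a polyhedral norm $\mu$ on $V^\perp$ with $|z|\le\mu(z)\le(1+\eta)|z|$, and set

$$\nu(y+z)=\sqrt{|y|^2+\mu(z)^2},\qquad y\in V,\ z\in V^\perp.$$

Up to positive scaling, the norming pairs of $\nu$ are

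$$u=y+tp,\qquad v=y+tq,\qquad\text{where }y\in V,\ t\in\mathbb R,\ \mu^*(p)=\mu(q)=p\cdot q=1.$$

As in Section 4.2, it suffices to use the finitely many pairs in which $p$ and $q$ are vertices of their unit balls.

For each such pair, (2) is a condition on all $(y,t)\in\mathbb R^{k+1}$. If $k=0$, it is one linear inequality. If $k\ge1$, Lemma 1 expresses it by LMIs of sizes $k+1$ and $2$. So $\mathcal M_\nu$ has a representation of size $k+1$.

It remains to check that $A\in\mathcal M_\nu$. For the pairs above,

$$u^TAv-|u||v|\ \ge\ u^TAv-\tfrac12(|u|^2+|v|^2)\ =\ t^2\big(p^TEq-\tfrac12|p-q|^2\big).$$

We have $(1+\eta)^{-1}\le|q|\le1$ and $|p|\le1+\eta$, so $|p-q|^2\le2\eta+\eta^2$. Since $E$ is positive definite on $V^\perp$, the right-hand side is nonnegative for small $\eta$. □

The idea of the lower bound is to let a constraint $(u,v)$ approach $(y,y)$, with $y\in\ker E$. We show that a factor of dimension $k$ either contributes nothing in the limit or stays bounded. This forces a lower estimate that is uniform along an unbounded family of matrices, and a direct calculation contradicts it.

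*Proof of the lower bound.* Let $\mathcal M=K_1$ be a maximal subset containing $A$. There is nothing to prove for $k=0$. If $k=n$, then (4) forces $u=v$ on $Z(K)$, so $\mathcal M$ also contains $\operatorname{diag}(2,1,\dots,1)$. This reduces the claim to the case $k=n-1$. We may thus assume that $1\le k\le n-1$. Suppose, for a contradiction, that $\mathcal M$ has a representation of size $k$.

*Step 1: matrices in $\mathcal M$.* For $a\in\mathbb R^n$ and $(u,v)\in Z(K)$, condition (4) gives

$$(a\cdot u)(a\cdot v)\ge-\tfrac14\big(a\cdot(u-v)\big)^2\ge-\tfrac12|a|^2\,u^TEv.$$

By (1), it follows that

$$X(a)=A+aa^T+\tfrac12|a|^2E\ \in\ \mathcal M\qquad\text{for all }a.$$

*Step 2: constraints of $\mathcal M$.* Choose unit vectors $y_1,y_2,\ldots$ in $V=\ker E$, any $k$ of which are independent. For $k=1$ they may all be equal. Choose a unit vector $e$ with $Ee=\varepsilon e$ and $\varepsilon>0$, and numbers $z_l\in(0,1)$ tending to zero. Put

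$$v_{il}=\sqrt{1-z_l^2}\;y_i+z_le,$$

and choose $u_{il}$ with $(u_{il},v_{il})\in Z(K)$. By (4),

$$|u_{il}-v_{il}|^2\le2\varepsilon z_l\,(u_{il}\cdot e)\le2\varepsilon z_l\big(z_l+|u_{il}-v_{il}|\big).$$

Hence, for a constant $C$ depending only on $\varepsilon$,

$$|u_{il}-v_{il}|\le Cz_l,\qquad0\le u_{il}\cdot e\le Cz_l.\tag{5}$$

Lemma 2 provides vectors in $\mathbb R^k$ such that

$$\phi_{il}(a):=u_{il}^TX(a)v_{il}-1=\sum_\alpha\big(f^\alpha_{il}\cdot g^\alpha(a)\big)^2.\tag{6}$$

*Step 3: passing to the limit.* For fixed $i$ and $a$, (5) implies that $\phi_{il}(a)\to(a\cdot y_i)^2$ as $l\to\infty$. Project each $f^\alpha_{il}$ onto the span of $\{g^\alpha(a):a\in\mathbb R^n\}$, which leaves (6) unchanged. Applying (6) to a basis of this span, chosen among the $g^\alpha(a)$, shows that $f^\alpha_{il}$ is bounded in $l$. Along a diagonal subsequence, $f^\alpha_{il}\to f^\alpha_i$ for all $i$ and $\alpha$. Then

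$$\sum_\alpha\big(f^\alpha_i\cdot g^\alpha(a)\big)^2=(a\cdot y_i)^2\qquad\text{for all }i,a.\tag{7}$$

*Step 4: general position.* We pass to an infinite set of indices $i$ with the following property. For each $\alpha$, the vectors $f_i^\alpha$ lie in a subspace $W_\alpha$, and any $\dim W_\alpha$ of them span it.

For a single $\alpha$, take a subspace $W_\alpha$ of least dimension that contains $f_i^\alpha$ for infinitely many $i$. Each proper subspace of it contains $f_i^\alpha$ for only finitely many $i$, so suitable indices can be chosen greedily. The property survives further passage to infinite subsets. We can therefore treat the finitely many $\alpha$ in turn.

Call $\alpha$ *full* if $W_\alpha=\mathbb R^k$. Among the remaining indices, fix a set $J$ of size $k-1$ and an index $j\notin J$. Choose a unit vector $b\in V$ orthogonal to $y_i$ for all $i\in J$, with $\beta=b\cdot y_j>0$. For $t\in\mathbb R$ let $a_t=b-te$. Note that $a_t\cdot y_i=b\cdot y_i$ does not depend on $t$.

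If $\alpha$ is not full, the vectors $f_i^\alpha$ with $i\in J$ span $W_\alpha$. By (7), they are orthogonal to $g^\alpha(a_t)$. Hence $f_j^\alpha\cdot g^\alpha(a_t)=0$.

If $\alpha$ is full, (7) bounds the products of $g^\alpha(a_t)$ with a fixed basis of $\mathbb R^k$. Hence $g^\alpha(a_t)$ is bounded uniformly in $t$.

Keeping only the full terms in (6), and using (7) for the index $j$, we conclude that

$$\phi_{jl}(a_t)\ge\beta^2-o(1)\qquad\text{as }l\to\infty,\text{ uniformly in }t.\tag{8}$$

*Step 5: the contradiction.* Fix $\theta>0$, take $t=\theta/z_l$, and put $m_l=(u_{jl}\cdot e)/z_l\in[0,C]$. The definition of $X(a)$ and (5) give

$$\begin{aligned}\phi_{jl}(a_t)&=(\beta-\theta m_l)(\beta-\theta)+\tfrac12\varepsilon m_l\theta^2+o(1)\\&\le\beta^2-\beta\theta+C(1+\varepsilon/2)\theta^2+o(1).\end{aligned}$$

For small $\theta$, this contradicts (8). □

### 5.2 The number of linear inequalities

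By Theorem 4, $A$ lies in a polyhedral maximal subset exactly when $\sigma_{\min}(A)>\gamma$. Let $N(A)$ be the least number of facets of such a subset.

**Theorem 5.** *Let $A\in\mathcal I_\gamma$ have singular values $\gamma(1+\varepsilon_i)$, where $L\ge\varepsilon_1\ge\dots\ge\varepsilon_n>0$. Then*

$$N(A)\asymp\frac{1+\log(\varepsilon_{n-1}/\varepsilon_n)}{\sqrt{\varepsilon_1\cdots\varepsilon_{n-1}}},\tag{9}$$

*where $\asymp$ denotes equality up to positive factors depending only on $n$ and $L$.*

*Proof.* We may assume that $L\ge1$. Below, $c$ and $C$ denote positive constants depending only on $n$ and $L$. Let $h(x)=\sqrt{x^TEx}$, and give the unit sphere the measure $d\omega=h^{-(n-1)}dx$. The Appendix shows that its total mass $\Omega$ has the order stated in (9). We prove that $N(A)\asymp\Omega$.

*Lower bound.* Let $K_1\ni A$ be a polyhedral maximal subset with $N$ facets. It has nonempty interior. Since $Z(K)$ is compact, some inequality in (1) is active at each boundary point. The facets are therefore given by $u_j^TXv_j\ge1$, with $(u_j,v_j)\in Z(K)$.

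Put $w_j=(u_j+v_j)/2$ and $\delta_j=(u_j-v_j)/2$. Let $G=2I+E$ and $|x|_G^2=x^TGx$. Condition (4) becomes

$$|\delta_j|_G\le h(w_j).$$

In particular $w_j\ne0$, and we may set $p_j=w_j/|w_j|$.

Given a unit vector $x$, let $\Pi$ be the $G$-orthogonal projection with kernel $\mathbb Rx$. The matrix $\Pi^TG\Pi$ is singular, so none of its positive multiples lies in $K_1$. Thus, for some $j$,

$$0\ge u_j^T\Pi^TG\Pi v_j=|\Pi w_j|_G^2-|\Pi\delta_j|_G^2.$$

It follows that $p_j=sx+r$, where $r=\Pi p_j$ satisfies $|r|_G\le h(p_j)$, and $|s|\le\sqrt{(L+2)/2}$. Since $h(r)\le\sqrt{L/(L+2)}\,|r|_G$, the triangle inequality for $h$ gives $h(x)\ge c\,h(p_j)$. Also,

$$\operatorname{dist}(x,\mathbb Rp_j)=\operatorname{dist}(p_j,\mathbb Rx)\le|r|\le h(p_j).$$

For a fixed $j$, the unit vectors with these two properties occupy area at most $Ch(p_j)^{n-1}$, and so have $\omega$-measure at most $C$. These $N$ sets cover the sphere. Hence $\Omega\le CN$.

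*Upper bound.* Put $\rho(x)=h(x)/(100\sqrt L)$. On the sphere, this function is at most $1/100$ and is $1/100$-Lipschitz. Take an inclusion-maximal centrally symmetric set $\mathcal V$ of unit vectors with

$$|v-v'|\ge\min(\rho(v),\rho(v'))\qquad\text{for distinct }v,v'\in\mathcal V.$$

The caps of radius $\rho(v)/4$ about its points are disjoint, and each has $\omega$-measure at least $c$. Hence $|\mathcal V|\le C\Omega$.

By maximality, every unit vector $u$ is within distance $\rho(u)$ of $\mathcal V$. So $\operatorname{conv}\mathcal V$ is the unit ball of a norm $\nu$. If $u$ is the unit outer normal of a facet, the vertices of that facet are the points of $\mathcal V$ nearest to $u$. Each such vertex $v$ satisfies

$$|u-v|\le\rho(u)\le2\rho(v).$$

All vertices sharing a facet with $v$ thus lie within $4\rho(v)$ of it. They are $\rho(v)/2$-separated, so there are at most $C$ of them. Consequently at most $C$ facets contain $v$. By Section 4.2, $\mathcal M_\nu$ is defined by at most $C\Omega$ inequalities.

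Finally, for every incident pair $(u,v)$,

$$u^TEv\ge h(v)^2-\sqrt L\,h(v)|u-v|\ge\tfrac12h(v)^2\ge\tfrac12|u-v|^2.$$

Therefore $A\in\mathcal M_\nu$. □

## 6 Applications

**Volumetric maps.** For the $3\times3$ matrices of a tetrahedral mesh, Theorem 4 gives the following classification.

| Singular values of $A$ | Simplest constraints defining a maximal subset through $A$ |
|---|---|
| $\sigma_3>\gamma$ | linear |
| $\sigma_2>\sigma_3=\gamma$ | second-order cone |
| $\sigma_2=\sigma_3=\gamma$ | $3\times3$ semidefinite |

As $\varepsilon\to0$, Theorem 5 gives $\Theta(\log(1/\varepsilon))$ facets for $\gamma\operatorname{diag}(2,2,1+\varepsilon)$, and $\Theta(1/\varepsilon)$ facets for $\gamma(1+\varepsilon)I$.

**Iterative optimization.** Consider the algorithm of Kovalsky et al. with a fixed bound $\gamma$. Its iterates stay feasible, and its objective does not increase, because each convex subset lies in $\mathcal I_\gamma$ and contains the current iterate. The subsets of Theorem 4 have both properties and are maximal, so they can be substituted for the rotated copies of $\mathcal C_\gamma$. This affects only the bound on $\sigma_{\min}$. An upper bound on $\sigma_{\max}$ still needs its own constraint.

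Conversely, any family of maximal subsets that covers all of $\mathcal I_\gamma$ has members with no representation of size less than $n$.

## 7 Concluding remarks

The least LMI size of a maximal convex subset through a matrix depends only on the dimension and on how many singular values are at the bound. The $n\times n$ inequality of Kovalsky et al. has optimal size exactly when that number is $n-1$ or $n$.

Our results concern descriptions of convex sets, and we have not measured solver times. Smaller LMIs may be more numerous, as Theorem 5 shows in the linear case. That theorem counts facets, so auxiliary variables might reduce the number of inequalities. For $n\ge4$, we have located the least number of facets of a maximal subset only between $n(n+1)/2$ and $n^2$.

## Appendix

**Proof of the lower bounds in Theorem 3.** Let $K_\gamma$ be a polyhedral maximal subset with $N$ facets. Its recession cone $\overline K$ is polyhedral. Let $\mathcal L=\overline K\cap(-\overline K)$. Then $N\ge n^2-\dim\mathcal L$ and $K+\mathcal L=K$.

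Fix $X\in K$. The space $X^{-1}\mathcal L$ contains no nonzero symmetric matrix $S$, since $I+tS$ would be singular for some real $t$. Hence $\dim\mathcal L\le n(n-1)/2$, which gives $N\ge n(n+1)/2$. This dimension bound is known over other fields as well [Quinlan 2011].

Now let $n\le3$. We show that $\mathcal L=0$. Suppose that $W\in\mathcal L$ has rank $r\ge1$. For generic $X\in K$, the polynomial $\det(X+tW)$ has degree $r$. It is positive for all real $t$, so $r=2$. If $n=2$, we also get $\det W>0$.

A map $X\mapsto PXQ$ with $\det(PQ)>0$ preserves maximality and polyhedrality of nonsingular cones. We may therefore assume that $W$ has upper left block $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ and is zero elsewhere.

If $n=3$, the coefficient of $t^2$ in $\det(X+tW)$ is $X_{33}$. It is nonnegative on $K$, and hence positive because $K$ is open. Let $\Sigma(X)$ be the $2\times2$ Schur complement of $X_{33}$. If $n=2$, put $\Sigma(X)=X$.

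Choosing $t$ to cancel the antisymmetric part of $\Sigma(X)$ shows that $\det\operatorname{sym}\Sigma(X)>0$. So $\operatorname{sym}\Sigma(X)$ is definite, with the same sign throughout the connected set $K$. After negating the first two rows if necessary, it is positive definite.

Regard a $2\times2$ matrix $Y$ as an $n\times n$ matrix by padding it with zeros. If $Y\in\overline K$, then $\operatorname{sym}(\Sigma(X)+tY)\succ0$ for all $t\ge0$, so $\operatorname{sym}Y\succeq0$. Conversely, adding to $K$ all $Y$ with $\operatorname{sym}Y\succeq0$ gives a nonsingular cone, because the Schur complements keep a positive definite symmetric part. By maximality this cone is $K$, so all these $Y$ lie in $\overline K$.

Thus $\{Y:\operatorname{sym}Y\succeq0\}$ is a linear section of $\overline K$. It is not polyhedral, which is a contradiction. □

**Proof of Lemma 1.** Sufficiency follows from the inequality of arithmetic and geometric means.

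For necessity, put $G=P^TP\succ0$ and $H=Q^TQ\succ0$. Given $Y\succeq0$ of trace one, minimize $\langle S,Y'\rangle$ over the compact set

$$\{Y'\succeq0:\ \langle G,Y'\rangle=\langle G,Y\rangle,\ \langle H,Y'\rangle=\langle H,Y\rangle\}.$$

An extreme minimizer has rank one, as in [Pataki 1998]. Indeed, at rank two or more, the symmetric perturbations supported on the range form a space of dimension at least three. Some nonzero perturbation then preserves both equations, contradicting extremality. Applying the hypothesis to this rank-one minimizer gives

$$\langle S,Y\rangle\ge\sqrt{\langle G,Y\rangle\langle H,Y\rangle}=\min_{\alpha>0}\tfrac12\langle\alpha G+\alpha^{-1}H,Y\rangle.$$

The minimizing $\alpha$ lies in a compact subinterval of $(0,\infty)$ that does not depend on $Y$. The function $\langle2S-\alpha G-\alpha^{-1}H,Y\rangle$ is concave in $\alpha$ and linear in $Y$. By the minimax theorem, a single $\alpha$ makes it nonnegative for all $Y$. Take $\beta=1/\alpha$. □

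**Proof of Lemma 2.** Choose a relative interior point of the feasible set of pairs $(X,\xi)$. The kernel of $F_i$ at this point lies in its kernel at every feasible point. Restrict the variables to the affine hull of the feasible set, and compress each $F_i$ to the orthogonal complement of that kernel. The feasible set is unchanged, and the new system is strictly feasible.

Semidefinite duality now gives, for each $\ell$, a number $c(\ell)\ge0$ and matrices $B_i(\ell)\succeq0$ such that

$$\ell(X)=c(\ell)+\sum_i\langle B_i(\ell),F_i(X,\xi)\rangle$$

on the feasible set. Choose one feasible $\xi$ for each $X$. Write each $B_i(\ell)$ and each $F_i(X,\xi)$ as a sum of $s$ matrices of the form $xx^T$, padding with zeros as needed. Expanding the inner products gives the required squares. The constant contributes the square $(\sqrt{c(\ell)}\,e_1\cdot e_1)^2$. □

**The mass $\Omega$.** In polar coordinates, the integral $\int_{\mathbb R^n}e^{-x^TEx}|x|^{-1}dx$ equals $\Omega$ times a positive constant depending only on $n$. Substituting $x=E^{-1/2}y$ gives

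$$\Omega\asymp\frac1{\sqrt{\varepsilon_1\cdots\varepsilon_{n-1}}}\int_{\mathbb R^n}\frac{e^{-|y|^2}}{\sqrt{y_n^2+a^2}}\,dy,\qquad a^2=\sum_{i<n}\frac{\varepsilon_n}{\varepsilon_i}\,y_i^2.$$

For all $a>0$, we have $\int_{\mathbb R}e^{-t^2}(t^2+a^2)^{-1/2}dt\asymp\log(1+1/a)$.

Put $\tau=\sqrt{\varepsilon_n/\varepsilon_{n-1}}\le1$ and $y'=(y_1,\dots,y_{n-1})$. Then $\tau|y_{n-1}|\le a\le\tau|y'|$. The first inequality gives

$$\log(1+1/a)\le\log(1/\tau)+\log(1+1/|y_{n-1}|),$$

and the last term is integrable against the Gaussian weight. The second gives $\log(1+1/a)\ge\log(1+1/\tau)$ on the ball $|y'|\le1$. The integral therefore has order $1+\log(1/\tau)$, which yields (9). □
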